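\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[4]
\begin{document}

\title{How packet loss limits Vertical-Horizontal Federated Learning: A sharp threshold and optimal non-convex rates under gradient diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertical-horizontal federated learning (VHFL) trains a central model on global observations together with a federated model on client data. Its known convergence bound needs bounded gradients and treats all links as equally reliable. We remove both restrictions. The global loss is $L$-smooth with initial gap $\Delta$, the gradient diversity is at most $\lambda$, and the gradient noise has variance at most $\bar\sigma^2$. The success probabilities of the links may be unknown, client-dependent and time-varying, but may not depend on the current gradient noise. Their mean is at least $\gamma$ and at least $\beta\ge\gamma$ times their maximum. We prove that convergence can be guaranteed if and only if $\theta=1-(\lambda-1)(1-\beta)/\beta$ is positive. In that case, after $T_g$ epochs with $K$ clients per epoch and $E_l$ gradient calls per client, the optimal worst-case expected squared gradient norm is, up to absolute constants,
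\[
\min\Big\{L\Delta,\ \frac1\theta\Big[\frac{L\Delta}{T_g}+\frac{\lambda L\Delta}{K\gamma T_g}+\sqrt{\frac{L\Delta\bar\sigma^2}{K\gamma E_lT_g}}\Big]\Big\}.
\]
The lower bound holds in high dimension for all randomized gradient protocols in which clients are stateless and randomly sampled, and central weights are fixed during an epoch. Under the Polyak-{\L}ojasiewicz condition, with condition number above an absolute constant, we also determine the leading $1/T_g$ term. Finally, if the client losses are $L$-smooth and $E_l\ge2$, a variant that broadcasts two models replaces $\lambda$ by $\sqrt\lambda$, at the price of a higher power of $1/\theta$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} many networks the center observes features that no client can see. Horizontal federated learning \cite{mcmahan} leaves these features unused. Wan et al.\ \cite{wan} therefore proposed vertical-horizontal federated learning (VHFL). The center runs its own model on the global features and sends the outputs to the clients. It then trains that model from the gradients that come back.

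The main theorem of \cite{wan} bounds the average squared gradient norm after $T_g$ global epochs. With a packet success rate $\gamma$, the bound reads
\begin{equation}\label{eq:wan}
\frac{2\Delta}{\sqrt{E_lT_g}}+L\sqrt{\frac{E_l}{T_g}}\Big[E_l\sigma_0^2+\frac{\sigma^2}{K\gamma}\Big(\frac1{E_l}+(\lambda-1)L\Big)+(\lambda-1)LE_lG^2\Big].
\end{equation}
Here $L$ is the smoothness constant, $\Delta$ the initial gap, $K$ the number of sampled clients and $E_l$ the number of local steps. The gradient diversity is $\lambda$, the gradients are bounded by $G$, and $\sigma_0^2,\sigma^2$ are the central and local noise variances. A similar bound of order $1/T_g$ is given under the Polyak-{\L}ojasiewicz (PL) condition.

Two features of (\ref{eq:wan}) call for improvement. First, the heterogeneity and the central noise decay only as $T_g^{-1/2}$, and their main terms do not shrink with $K$. Second, packet loss only replaces $K$ by $K\gamma$. This is appropriate when all links are alike. A deadline, however, tends to remove the same slow clients again and again, and the aggregate is then biased. How much of this bias can training tolerate? What is the best rate when it can be tolerated? This paper answers both questions.

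\subsection{Related works}
Gradient diversity was introduced in \cite{yin} and applied to local methods in \cite{haddadpour}. With unbiased client sampling, the analysis of FedAvg in \cite{scaffold} needs no gradient bound and has a heterogeneity term of order $\lambda L\Delta/T_g$. The standard analysis of mini-batch SGD \cite{bottou} gives $(1+\lambda/K)L\Delta/T_g$ together with the optimal noise term. This is the best earlier rate that we know under our assumptions. More general variance conditions are treated in \cite{wang26}, again with uniform sampling. Other combinations of vertical and horizontal training are analyzed in \cite{das}.

Several works allow biased participation. Chen et al.\ \cite{chen} treat client-dependent packet errors for strongly convex losses under a per-sample growth condition. Wang and Ji \cite{wangji} learn aggregation weights when every client participates with positive probability. The closest work is that of Su et al.\ \cite{su}, who study adversarial dropout when the dropout fraction times the diversity is below a small constant. Their adversary is stronger than ours and forces an error floor that depends on the noise. For Byzantine clients, Allouah et al.\ \cite{allouah} show that heterogeneity lowers the breakdown point. Ajalloeian and Stich \cite{ajalloeian} show that a squared relative bias $1-\theta$ slows SGD by a factor $1/\theta$, and our first descent argument follows theirs. To our knowledge, the optimal rate up to the exact threshold for packet loss has not been determined before.

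Our faster procedure uses recursive gradient differences \cite{spider}. Nested reference points appear in \cite{snvrg}, a binary tree of differences in \cite{arora}, and level-dependent sample sizes in \cite{giles}. Federated methods of this type \cite{mime,patel} assume that the stochastic gradient of a single data sample is smooth and can be evaluated at two points. We assume only that the local noise has bounded variance.

Our lower bounds use gated chains \cite{carmon}, Bernoulli masking of the next link \cite{arjevani}, and one block of variables per client \cite{spider}. Chains that satisfy the PL condition were constructed in \cite{yue}. Minimax rates for convex federated problems under interpolation are given in \cite{novoselov}. The new ingredient here is a silent client that amplifies the error of a hard instance by $1/\theta$.

\subsection{Contributions}
Under the model of Section \ref{sec:model} and the assumptions of Section \ref{sec:assump}, we prove the following.
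\begin{enumerate}
\item VHFL with buffered aggregation converges over unequal links whenever a margin $\theta$ is positive (Theorem \ref{thm:main}). No gradient bound is needed. The heterogeneity term decays as $1/T_g$ in the non-convex case and exponentially in the PL case.
\item For smooth clients and $E_l\ge2$, a multilevel procedure reduces the heterogeneity term from $\lambda$ to $\sqrt\lambda$. For fixed $\theta$ it keeps the optimal noise term (Theorem \ref{thm:multi}). This improves on mini-batch SGD even over equal links.
\item No protocol can guarantee progress if $\theta\le0$. If $\theta>0$, the non-convex bound of Theorem \ref{thm:main} is optimal in all parameters. So is its leading PL term, for condition numbers above an absolute constant (Theorem \ref{thm:lower}).
\end{enumerate}

\section{Vertical-Horizontal Federated Learning over unequal links}\label{sec:model}
\subsection{Problem formulation and system model}
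Let $w_0$ be the weight of the central model, $w$ the federated weight, and $x=(w_0,w)$. Client $j$ has a continuously differentiable loss $f_j$ and a weight $q_j>0$, with $\sum_jq_j=1$. The objective and the initial point $x^0$ satisfy
\[
f(x)=\sum_jq_jf_j(x),\qquad f^*=\inf f,\qquad f(x^0)-f^*\le\Delta .
\]

In each global epoch the center first fixes its broadcast. The network then fixes success probabilities $\gamma_j\in[0,1]$. These are unknown to the center and may depend on the losses, the broadcast and the whole past. Next, $K$ clients are drawn independently from $(q_j)$. The upload of a drawn client $j$ arrives with probability $\gamma_j$, independently of the other uploads and of the gradient noise in this epoch. We assume only that, in every epoch,
\begin{equation}\label{eq:net}
\sum_jq_j\gamma_j\ge\gamma,\qquad \sum_jq_j\gamma_j\ge\beta\max_j\gamma_j,\qquad\text{where }0<\gamma\le\beta\le1 .
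\end{equation}
We call $\beta$ the \emph{link balance}. The value $\beta=1$ describes equal links, as in \cite{wan}. For $\beta=\gamma$ the second condition follows from the first, so only the average success rate is constrained.

\subsection{Background technique: VHFL protocols}
A \emph{call} of client $j$ at $x$ returns a stochastic gradient of $f_j$ at $x$. In VHFL the client computes the $w$-part itself. For the $w_0$-part, it uploads the gradient with respect to the central outputs, and the center propagates it backward. This map is linear for fixed $w_0$, so averaging before the upload is the same as averaging the calls. As in the analysis of \cite{wan}, we treat calls as a black box.

\begin{definition}\label{def:protocol}
In each epoch of a \emph{protocol}, the center announces at most $E_l$ central weights and arbitrary instructions. Each drawn client makes at most $E_l$ calls, possibly adaptively, at points $(w_0,w)$ with $w_0$ announced and $w$ arbitrary. It uploads its identity and any function of the replies, and keeps no state afterward. After $T_g$ epochs the center outputs a point $\hat x$. All decisions may be randomized and may depend on the weights $q_j$ and on the constants in our assumptions.
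\end{definition}

\subsection{Training procedures}
Algorithm \ref{alg:one} differs from the procedure of \cite{wan} in two ways. The center repeats its broadcast until $b$ uploads have arrived, and it has its own learning rate $\eta_s$. If the local rate is $\eta_l=\eta_s/E_l$, the new federated weight is the average of the local weights, as in \cite{wan}. If $\eta_l=0$, each upload is a mini-batch gradient.

\begin{algorithm}[ht]
\caption{Buffered VHFL}\label{alg:one}
\begin{algorithmic}
\FOR{$s=0,\dots,S-1$}
\STATE Broadcast the federated weight and the central outputs of $x^s$ in every epoch until $b$ uploads have arrived.
\STATE Each drawn client takes $E_l$ SGD steps in $w$ with rate $\eta_l$ and uploads the average of its $E_l$ calls.
\STATE Let $g_s$ be the average of the first $b$ arrivals, in the order of the draws, and set $x^{s+1}=x^s-\eta_sg_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

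Algorithm \ref{alg:two} estimates gradient differences on all dyadic time scales. Differences over long intervals need many uploads but are rarely refreshed. Its messages are at most twice as long as those of Algorithm \ref{alg:one}. Neither procedure transmits raw data. Both return $x^0$ if $S=0$ or if the $S$ steps are not completed in $T_g$ epochs.

\begin{algorithm}[ht]
\caption{Multilevel VHFL ($M\le S$ are powers of two)}\label{alg:two}
\begin{algorithmic}
\FOR{$s=0,\dots,S-1$}
\IF{$M$ divides $s$}
\STATE Collect $b_*$ uploads, each an average of $E_l$ calls at $x^s$. Let $g_s$ be their average.
\ELSE
\STATE Let $2^k$ be the largest power of two that divides $s$, and put $s^-=s-2^k$.
\STATE Collect $b_k$ uploads, each an average of $\lfloor E_l/2\rfloor$ calls at $x^s$ minus an average of $\lfloor E_l/2\rfloor$ calls at $x^{s^-}$.
\STATE Let $g_s$ be $g_{s^-}$ plus the average of these uploads.
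\ENDIF
\STATE Set $x^{s+1}=x^s-g_s/(2L)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We first state the assumptions and the metric for heterogeneity, and then give the bounds. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\subsection{Basic assumptions}\label{sec:assump}
\subsubsection{Assumptions on loss function}
\begin{assumption}\label{as:smooth}
($L$-smooth) For all $x,y$, we have $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\nr{y-x}^2$.
\end{assumption}
\begin{assumption}\label{as:noise}
(Noise) Given the past, a call of client $j$ at $x$ has mean $\nabla f_j(x)$ and variance at most $\bar\sigma^2$. In the notation of (\ref{eq:wan}), $\bar\sigma^2=\sigma_0^2+\sigma^2$.
\end{assumption}

The next two assumptions are used only where they are named.
\begin{assumption}\label{as:pl}
(PL condition) For some $0<\mu\le L$ and all $x$, we have $\nr{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$.
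\end{assumption}
\begin{assumption}\label{as:sim}
(Similarity) For some $H>0$ and all $x,y$,
\[
\sum_jq_j\nr{\nabla(f_j-f)(x)-\nabla(f_j-f)(y)}^2\le H^2\nr{x-y}^2 .
\]
\end{assumption}
\begin{remark}
If every $\nabla f_j$ is $L$-Lipschitz, then Assumption \ref{as:sim} holds with $H=L$. The proof in \cite{wan} also uses Lipschitz client gradients.
\end{remark}

\subsubsection{Non-i.i.d.\ metric}
\begin{definition}\label{def:div}
The \emph{gradient diversity} \cite{yin,haddadpour} is at most $\lambda\ge1$ if $\sum_jq_j\nr{\nabla f_j(x)}^2\le\lambda\nr{\nabla f(x)}^2$ for all $x$. The \emph{margin} is
\begin{equation}\label{eq:theta}
\theta=1-\frac{(\lambda-1)(1-\beta)}{\beta}=\frac{1-\lambda(1-\beta)}{\beta}.
\end{equation}
\end{definition}
\begin{remark}
We always have $\theta\le1$, with equality for equal links or for $\lambda=1$. The margin is positive exactly when $\beta>1-1/\lambda$.
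\end{remark}

A problem is \emph{admissible} if it has initial gap at most $\Delta$ and diversity at most $\lambda$, and satisfies (\ref{eq:net}) and Assumptions \ref{as:smooth} and \ref{as:noise}. We write
\[
n=K\gamma T_g,\qquad \nu^2=\bar\sigma^2/E_l .
\]
Thus at least $n$ uploads arrive in expectation, and $\nu^2$ bounds the noise variance of an average of $E_l$ calls.

\subsection{Convergence bound}
\begin{theorem}\label{thm:main}
Consider an admissible problem with $\theta>0$. Run Algorithm \ref{alg:one} with $b=\lceil K\gamma\rceil$ and $S=\lfloor n/(96b)\rfloor$, and put $\bar\eta=\frac1L\min\{\frac16,\frac b{16\lambda}\}$. Suppose either that $\eta_l=0$, or that every $\nabla f_j$ is $L$-Lipschitz and the local rate in step $s$ satisfies
\begin{equation}\label{eq:local}
(E_lL\eta_l)^2\le\frac{\theta L\eta_s}{48b}.
\end{equation}
In the non-convex case, take $\eta_s=\min\{\bar\eta,\sqrt{b\Delta/(L\nu^2S)}\}$ and let $\hat x$ be uniform on $x^0,\dots,x^{S-1}$. Then
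\begin{equation}\label{eq:nonconvex}
\E\nr{\nabla f(\hat x)}^2\le\frac C\theta\Big[\frac{L\Delta}{T_g}+\frac{\lambda L\Delta}{n}+\sqrt{\frac{L\Delta\nu^2}{n}}\Big].
\end{equation}
Under Assumption \ref{as:pl}, the rates (\ref{eq:plrates}) and the output $\hat x=x^S$ give
\begin{equation}\label{eq:pl}
\E f(\hat x)-f^*\le C\Delta\exp\Big(-\frac{c\,\theta\mu T_g}{L(1+\lambda/(K\gamma))}\Big)+\frac{CL\nu^2}{\theta^2\mu^2n}.
\end{equation}
The proof is in Appendix \ref{app:conv}.
\end{theorem}

Unlike (\ref{eq:wan}), these bounds do not contain $G$, and both variances are divided by $K\gamma E_l$. Plain model averaging, $\eta_l=\eta_s/E_l$, satisfies (\ref{eq:local}) when $\eta_s\le\theta/(48bL)$. For smooth clients and $\bar\sigma>0$ it therefore attains (\ref{eq:nonconvex}) for all sufficiently large $T_g$.

For equal links, (\ref{eq:nonconvex}) is the familiar mini-batch rate. For unequal links, bounding the bias and the sampling variance separately would give a factor $\lambda/\theta^2$ in the second term. The proof obtains $\lambda/\theta$ by bounding the two together (Lemma \ref{lem:tilt}). The next theorem improves on the mini-batch rate itself.

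\begin{theorem}\label{thm:multi}
Consider an admissible problem with $\theta>0$ that satisfies Assumption \ref{as:sim}, and let $E_l\ge2$. If $\lambda\ge2$ and $H\le\sqrt{\theta\lambda}\,L/8$, run Algorithm \ref{alg:two} with the parameters of Appendix \ref{app:multi}. Otherwise run Algorithm \ref{alg:one} as in the non-convex case of Theorem \ref{thm:main}, with $\eta_l=0$. For $\hat x$ uniform on $x^0,\dots,x^{S-1}$,
\begin{equation}\label{eq:multi}
\E\nr{\nabla f(\hat x)}^2\le\frac C{\theta^{7/2}}\Big[\frac{L\Delta}{T_g}+\frac{(L+\sqrt\lambda H)\Delta}{n}+\sqrt{\frac{L\Delta\nu^2}{n}}\Big].
\end{equation}
The proof is in Appendix \ref{app:multi}.
\end{theorem}

For equal links and $L$-smooth clients we have $\theta=1$ and $H=L$. For every $\gamma>0$, Theorem \ref{thm:multi} then replaces (\ref{eq:wan}) by
\[
C\Big[\frac{L\Delta}{T_g}\Big(1+\frac{\sqrt\lambda}{K\gamma}\Big)+\sqrt{\frac{L\Delta(\sigma_0^2+\sigma^2)}{K\gamma E_lT_g}}\Big].
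\]
About $\sqrt\lambda$ delivered uploads per epoch remove the effect of heterogeneity from this bound. The mini-batch bound needs about $\lambda$.

\section{Network analysis: limits of any VHFL implementation}
We now show that the margin limits every protocol, whatever its local steps or aggregation rule.

\begin{theorem}\label{thm:lower}
Fix $L,\Delta>0$, $\bar\sigma\ge0$, $\lambda\ge1$, $0<\gamma\le\beta\le1$ and positive integers $K,E_l,T_g$. For every protocol of Definition \ref{def:protocol}, each statement below holds for some admissible problem. The problem has at most $\lambda+1$ clients, time-invariant success probabilities, an $L$-Lipschitz gradient $\nabla f$, and a dimension that depends on the parameters.
\begin{enumerate}
\item[(a)] If $\theta\le0$, then $f$ is an $L$-strongly convex quadratic, $\E\nr{\nabla f(\hat x)}^2\ge2L\Delta$, and $\E f(\hat x)-f^*\ge\Delta$.
\item[(b)] If $\theta>0$, then
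\[
\E\nr{\nabla f(\hat x)}^2\ge c\min\Big\{L\Delta,\ \frac1\theta\Big[\frac{L\Delta}{T_g}+\frac{\lambda L\Delta}{n}+\sqrt{\frac{L\Delta\nu^2}{n}}\Big]\Big\}.
\]
\item[(c)] If $\theta>0$ and $L/\mu\ge C$, then Assumption \ref{as:pl} holds and
\[
\E f(\hat x)-f^*\ge c\min\Big\{\Delta,\ \frac{L\nu^2}{\theta^2\mu^2n}\Big\}.
\]
\item[(d)] If $H>0$ and $n\ge\lambda$, then Assumption \ref{as:sim} holds and
\[
\E\nr{\nabla f(\hat x)}^2\ge c\min\Big\{L\Delta,\ \frac{L\Delta}{T_g}+\frac{(L+\min\{\lambda L,\sqrt\lambda H\})\Delta}{n}+\sqrt{\frac{L\Delta\nu^2}{n}}\Big\}.
\]
\end{enumerate}
The proof is in Appendix \ref{app:net}.
\end{theorem}

The output $x^0$ always has squared gradient norm at most $2L\Delta$. Hence (b) and (\ref{eq:nonconvex}) determine the minimax error over admissible problems up to absolute constants. Part (c) matches the $1/T_g$ term of (\ref{eq:pl}). For $n\ge\lambda$ and $E_l\ge2$, part (d) matches the best of Theorem \ref{thm:main}, Theorem \ref{thm:multi} and the output $x^0$, up to a factor $C\theta^{-7/2}$. The individual clients in these instances need not be $L$-smooth. The threshold itself is unchanged if they are required to be, as the proof of (a) shows.

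These results bear on the choice of the aggregation deadline $T_p$. The rule in \cite{wan} chooses $T_p$ so that enough uploads arrive on average. Suppose that only the delay distribution of a randomly drawn client is known, so that $\beta=\gamma=\Pr(\text{delay}\le T_p)$. Convergence can then be guaranteed if and only if
\[
\Pr(\text{delay}>T_p)<1/\lambda .
\]
Scheduling more clients does not compensate for a shorter deadline. Above the threshold, the noise terms are those of a lossless system with $K\gamma\theta^2$ clients. For example, when $\lambda=4$, the success rates $0.9$ and $0.8$ give $0.4K$ and $0.05K$ effective clients, and the rate $0.75$ gives no guarantee. These are worst-case statements. If all $\gamma_j$ are known and positive, reweighting can remove the bias.

\section{Conclusion}
Gradient diversity and link balance combine into one margin $\theta$. Its sign decides whether convergence of VHFL can be guaranteed. For admissible non-convex problems, its inverse is the exact order of the loss in accuracy. For smooth clients and fixed $\theta$, multilevel differences reduce the cost of heterogeneity from $\lambda$ to $\sqrt\lambda$. We have not determined the best power of $\theta$ under Assumption \ref{as:sim}, nor whether the exponential term in (\ref{eq:pl}) is optimal. The results are theoretical, and we report no experiments.

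\appendices
\section{Convergence analysis}\label{app:conv}
Assumption \ref{as:smooth} gives $\nr{\nabla f}^2\le2L(f-f^*)$ and shows that $f$ grows at most quadratically. By induction, all second moments below are finite. We analyze the run that continues until all $S$ steps are complete, with perfect links after epoch $T_g$. Lemma \ref{lem:time} accounts for the time limit.

In each epoch, reveal first the $\gamma_j$, then which of the $K$ uploads arrive, and then the retained uploads one at a time. Given everything revealed before it, the sender of a retained upload has the law
\[
\pi_j=\frac{q_j\gamma_j}{\sum_iq_i\gamma_i}\le\frac{q_j}\beta .
\]

\begin{lemma}\label{lem:tilt}
Let $\pi$ be a probability vector with $\pi\le q/\beta$. Let vectors $z_j$ have mean $\bar z$ and variance $Z$ under $q$, and mean $m$ and variance $v$ under $\pi$. Then
\begin{equation}\label{eq:tilt}
\beta v\le Z,\qquad \nr{m-\bar z}^2+(1-\beta)v\le\frac{1-\beta}\beta Z .
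\end{equation}
If $z_j=\nabla f_j(x)$ and $\theta>0$, then
\begin{equation}\label{eq:key}
\ip{m}{\nabla f(x)}\ge\frac\theta4\nr{\nabla f(x)}^2+\frac12\nr m^2+\frac v{8\lambda}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $\beta=1$, then $\pi=q$ and (\ref{eq:tilt}) is clear. Otherwise $q=\beta\pi+(1-\beta)\pi'$ for a probability vector $\pi'$. Let $m',v'$ be the mean and variance under $\pi'$. Since $(1-\beta)(m'-\bar z)=-\beta(m-\bar z)$, the law of total variance gives
\begin{equation}\label{eq:total}
Z=\beta v+(1-\beta)v'+\frac\beta{1-\beta}\nr{m-\bar z}^2 .
\end{equation}
This proves (\ref{eq:tilt}).

For gradients, $Z\le(\lambda-1)\nr{\nabla f}^2$, so $\nr{m-\nabla f}^2+(1-\beta)v\le(1-\theta)\nr{\nabla f}^2$. If $\theta\le1/2$, then (\ref{eq:theta}) gives $1-\beta\ge1/(2\lambda)$. If $\theta>1/2$, add the inequality $\beta v/(4\lambda)\le\frac14\nr{\nabla f}^2\le\frac\theta2\nr{\nabla f}^2$. In both cases
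\[
\nr{m-\nabla f}^2+\frac v{4\lambda}\le\Big(1-\frac\theta2\Big)\nr{\nabla f}^2 .
\]
Expanding the square gives (\ref{eq:key}).
\end{IEEEproof}

\begin{lemma}\label{lem:time}
Suppose that $S\ge1$ steps need prescribed positive numbers of uploads, with sum $B$. If $T_g\ge48(S+B/(K\gamma))$, they are completed in $T_g$ epochs with probability at least $1-e^{-S}$.
\end{lemma}
\begin{IEEEproof}
Call an epoch good if at least $k=\max\{1,\lfloor K\gamma\rfloor\}$ uploads arrive. Given the past, the number of arrivals dominates a binomial variable with parameters $K,\gamma$. An epoch is therefore good with probability at least $p=\frac12\min\{1,K\gamma\}$. For $K\gamma\ge1$ this holds because a binomial median is at least the integer part of the mean \cite{kaas}. For $K\gamma<1$ it follows from $1-e^{-K\gamma}\ge K\gamma/2$.

A step that needs $b'$ uploads ends within $\lceil b'/k\rceil$ good epochs. So $W=S+B/k$ good epochs suffice. From $kp\ge K\gamma/4$, $1/p\le2+2/(K\gamma)$ and $B\ge S$, we get $W/p\le6(S+B/(K\gamma))\le T_g/8$. The number $U$ of good epochs thus satisfies $\E e^{-U}\le\exp(-(1-e^{-1})pT_g)\le e^{-4W}$. By Markov's inequality, $\Pr(U<W)\le e^{-3W}\le e^{-S}$.
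\end{IEEEproof}

Returning $x^0$ after a late run therefore adds at most $2L\Delta/S$ to the expected squared gradient norm. It adds at most $\Delta e^{-S}$ to the expected gap.

We next bound one step of Algorithm \ref{alg:one}. Condition on its start, and write $x=x^s$, $\eta=\eta_s\le\bar\eta$ and $h=E_lL\eta_l\le1/2$. Let $y_0=x,\dots,y_{E_l-1}$ be the local points of a client $j$. Its drift is $d=E_l^{-1}\sum_e(\nabla f_j(y_e)-\nabla f_j(x))$, which vanishes if $\eta_l=0$. Otherwise put $\rho=\max_e(\E\nr{y_e-x}^2)^{1/2}$. Minkowski's inequality and the orthogonality of the noise terms give
\[
\rho\le\eta_l\big(E_l\nr{\nabla f_j(x)}+E_lL\rho+\sqrt{E_l}\,\bar\sigma\big).
\]
Hence $L\rho\le2h(\nr{\nabla f_j(x)}+\nu)$ and $\E\nr d^2\le8h^2(\nr{\nabla f_j(x)}^2+\nu^2)$.

Let $m_i,v_i$ be the mean and variance of $\nabla f_j(x)$ under the law of the $i$th retained sender. That upload equals $m_i+\xi_i+d_i$, where $d_i$ is its drift. The $\xi_i$ are martingale differences with conditional second moments at most $v_i+\nu^2$. Let $\mathsf m,\mathsf v,\mathsf d$ be the expected averages of $\nr{m_i}^2,v_i,\nr{d_i}^2$ over $i\le b$. Then
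\[
\E\nr{g_s}^2\le3\Big(\mathsf m+\frac{\mathsf v+\nu^2}b+\mathsf d\Big),\qquad \mathsf d\le8h^2(\mathsf m+\mathsf v+\nu^2).
\]
Apply Assumption \ref{as:smooth}, then (\ref{eq:key}) and $|\ip{\nabla f}{d_i}|\le\frac\theta8\nr{\nabla f}^2+\frac2\theta\nr{d_i}^2$. This gives
\[
\frac{\E f(x^{s+1})-f(x)}\eta\le-\frac\theta8\nr{\nabla f(x)}^2-\frac{\mathsf m}2-\frac{\mathsf v}{8\lambda}+\frac{2\mathsf d}\theta+\frac{3L\eta}2\Big(\mathsf m+\frac{\mathsf v+\nu^2}b+\mathsf d\Big).
\]
Since $L\eta\le1/6$, the terms in $\mathsf d$ sum to at most $3\mathsf d/\theta$. By (\ref{eq:local}) this is at most $\frac{L\eta}{2b}(\mathsf m+\mathsf v+\nu^2)$. The coefficient of $\mathsf m$ is then at most $-\frac12+\frac14+\frac1{12}<0$. The coefficient of $\mathsf v$ is at most $-\frac1{8\lambda}+\frac{2L\eta}b\le0$. Taking full expectations,
\begin{equation}\label{eq:descent}
\E f(x^{s+1})\le\E f(x^s)-\frac{\theta\eta_s}8\E\nr{\nabla f(x^s)}^2+\frac{2L\eta_s^2\nu^2}b .
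\end{equation}

If $S=0$, then $1/T_g+1/n\ge b/n>1/96$, and $x^0$ satisfies both bounds of Theorem \ref{thm:main}. Assume from now on that $S\ge1$. Lemma \ref{lem:time} applies because $48(S+Sb/(K\gamma))\le96Sb/(K\gamma)\le T_g$. Moreover,
\begin{equation}\label{eq:S}
bS\ge\frac n{192},\qquad\frac1S\le\frac1{L\bar\eta S}\le\frac6S+\frac{16\lambda}{bS}\le C\Big(\frac1{T_g}+\frac\lambda n\Big).
\end{equation}

\subsection{Non-convex case}
Summing (\ref{eq:descent}) with the constant rate $\eta$ of the theorem gives
\[
\frac1S\sum_{s<S}\E\nr{\nabla f(x^s)}^2\le\frac8\theta\Big(\frac\Delta{\eta S}+\frac{2L\eta\nu^2}b\Big)\le\frac8\theta\Big(\frac\Delta{\bar\eta S}+3\sqrt{\frac{L\Delta\nu^2}{bS}}\Big).
\]
Adding $2L\Delta/S$ and using (\ref{eq:S}) proves (\ref{eq:nonconvex}).

\subsection{PL case}
Put $\alpha=\theta\mu/4$ and $\kappa=2L\nu^2/b$. Define
\begin{equation}\label{eq:plrates}
D_0=\Delta,\qquad\eta_s=\min\Big\{\bar\eta,\frac{\alpha D_s}{2\kappa}\Big\},\qquad D_{s+1}=\Big(1-\frac{\alpha\eta_s}2\Big)D_s ,
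\end{equation}
with $\eta_s=\bar\eta$ if $\nu=0$. If $\E f(x^s)-f^*\le D_s$, then (\ref{eq:descent}) and Assumption \ref{as:pl} give
\[
\E f(x^{s+1})-f^*\le(1-\alpha\eta_s)D_s+\kappa\eta_s^2\le D_{s+1}.
\]
If $\eta_s=\bar\eta$ in at least half of the steps, then $D_S\le\Delta e^{-\alpha\bar\eta S/4}$. Otherwise $1/D_s$ increases by at least $\alpha^2/(4\kappa)$ in at least half of the steps, and $D_S\le8\kappa/(\alpha^2S)$. Including late runs,
\[
\E f(\hat x)-f^*\le2\Delta e^{-\theta\mu\bar\eta S/16}+\frac{256L\nu^2}{\theta^2\mu^2bS}.
\]
Together with (\ref{eq:S}), this proves (\ref{eq:pl}) and completes the proof of Theorem \ref{thm:main}.

\subsection{Multilevel case}\label{app:multi}
If $\lambda<2$, then $\lambda L<2L$. If $H>\sqrt{\theta\lambda}L/8$, then $\lambda L<8\sqrt{\lambda/\theta}\,H$. In both cases (\ref{eq:multi}) follows from (\ref{eq:nonconvex}). In the remaining case we have
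\[
\beta>\frac12,\qquad\frac{1-\beta}\beta=\frac{1-\theta}{\lambda-1}\le\frac2\lambda,\qquad\omega:=\frac H{2L}\le\frac{\sqrt{\theta\lambda}}{16}.
\]

\subsubsection{Parameters}
Let $S$ be a power of two, to be fixed at the end. Let $M$ be the largest power of two with $M\le S$ and $\omega M\le\sqrt{\theta\lambda}/16$. Put $z=1+S\nu^2/(\theta L\Delta)$ and, for $0\le k<\log_2M$,
\[
b_*=\big\lceil2^{12}\theta^{-5/2}\sqrt\lambda\,\omega M+z\big\rceil,\qquad b_k=\big\lceil2^{12}\theta^{-1}\omega^2M^{1/2}2^{3k/2}+2^{k/2}z\big\rceil .
\]
Call $s$ a \emph{root} if $M$ divides $s$. Any other step has the \emph{level} $k$ defined in Algorithm \ref{alg:two}. There are $S/M$ roots and $S/2^{k+1}$ steps of level $k$. Let $B$ be the total number of uploads needed. Summing geometric series, and using $\omega M\le\sqrt\lambda$ for the last bound, we get
\begin{equation}\label{eq:sums}
\sum_k\frac{4^k\omega^2}{b_k}\le\frac{2.5\,\theta}{2^{12}},\qquad\sum_k\frac1{b_k}\le\frac{3.5}z,\qquad B\le CS\big(z+\theta^{-5/2}\sqrt\lambda\,\omega\big).
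\end{equation}

\subsubsection{Variance between clients}
Let $V(x)=\sum_jq_j\nr{\nabla f_j(x)-\nabla f(x)}^2$. Then $V\le(\lambda-1)\nr{\nabla f}^2$, and $\sqrt V$ is $H$-Lipschitz by Assumption \ref{as:sim}. We also have
\begin{equation}\label{eq:V0}
V(x^0)\le4\sqrt\lambda\,H\Delta .
\end{equation}
To see this, we use Ekeland's variational argument. For $r>0$, let $y$ minimize the coercive function $f(y)+(\Delta/r)\nr{y-x^0}$. Then $\nr{y-x^0}\le r$ and $\nr{\nabla f(y)}\le\Delta/r$. Hence $\sqrt{V(x^0)}\le\sqrt\lambda\Delta/r+Hr$, and optimizing $r$ gives (\ref{eq:V0}).

\subsubsection{Bias}
The \emph{ancestors} of $s$ are $s,s^-,(s^-)^-,\dots$, down to the root $r(s)=M\lfloor s/M\rfloor$. Put
\[
A=\sum_{s<S}\E\nr{\nabla f(x^s)}^2,\qquad Q=\sum_{s<S}\E\nr{g_s}^2,\qquad P_s=\sum_{t=r(s)}^{s-1}\nr{x^{t+1}-x^t}.
\]
By the Cauchy--Schwarz inequality within each group of $M$ steps,
\begin{equation}\label{eq:path}
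H^2\sum_s\E P_s^2\le\omega^2M^2Q\le\frac{\theta\lambda}{256}Q .
\end{equation}

The error $e_s=g_s-\nabla f(x^s)$ is the sum of the errors of the averages collected at the ancestors of $s$. Split the error of each upload into its conditional mean and a martingale difference. Let $\Xi_s$ be the martingale part of $e_s$.

By (\ref{eq:tilt}), each conditional mean at the root has norm at most $\sqrt{(1-\beta)/\beta}\sqrt{V(x^{r(s)})}$, and $\sqrt{V(x^{r(s)})}\le\sqrt{V(x^s)}+HP_s$. At any other ancestor $t$, the norm is at most $\sqrt{(1-\beta)/\beta}\,H\nr{x^t-x^{t^-}}$. The intervals $[t^-,t)$ of these ancestors partition $[r(s),s)$. Therefore, on every sample path,
\[
\nr{e_s}\le\sqrt{1-\theta}\,\nr{\nabla f(x^s)}+2\sqrt{2/\lambda}\,HP_s+\nr{\Xi_s}.
\]
The inequality $(a+a')^2\le(1+\theta/2)a^2+(3/\theta)a'^2$ now gives
\[
\nr{e_s}^2\le\Big(1-\frac\theta2\Big)\nr{\nabla f(x^s)}^2+\frac{48H^2P_s^2}{\theta\lambda}+\frac6\theta\nr{\Xi_s}^2 .
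\]
Assumption \ref{as:smooth} with step size $1/(2L)$ gives
\[
4L\big(f(x^{s+1})-f(x^s)\big)\le-\nr{\nabla f(x^s)}^2-\tfrac12\nr{g_s}^2+\nr{e_s}^2 .
\]
Sum over $s$ and use (\ref{eq:path}). With $X=\sum_s\E\nr{\Xi_s}^2$, we obtain
\begin{equation}\label{eq:AQ}
\frac\theta2A+\frac12Q\le4L\Delta+\frac3{16}Q+\frac6\theta X .
\end{equation}

\subsubsection{Martingale part}
By (\ref{eq:tilt}) and $\beta>1/2$, an upload at a root $r$ has conditional variance at most $2V(x^r)+\nu^2$. At another step $t$ the bound is $2H^2\nr{x^t-x^{t^-}}^2+6\nu^2$, because $\lfloor E_l/2\rfloor\ge E_l/3$.

A root is an ancestor of $M$ steps, and a step of level $k$ is an ancestor of $2^k$ steps. The intervals $[t^-,t)$ of one level $k$ are disjoint and have length $2^k$. So the sum of $H^2\E\nr{x^t-x^{t^-}}^2$ over that level is at most $2^k\omega^2Q$. Put $Y=M\sum_{r\text{ root}}\E V(x^r)$. Orthogonality of martingale differences and (\ref{eq:sums}) give
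\[
X\le\sum_k\frac{2\cdot4^k\omega^2Q+3S\nu^2}{b_k}+\frac{2Y+S\nu^2}{b_*}\le\frac{5\theta}{2^{12}}Q+\frac{12S\nu^2}z+\frac{2Y}{b_*}.
\]

If $M=S$, then (\ref{eq:V0}) gives $Y\le8\sqrt\lambda\,\omega ML\Delta$, and so $12Y/(\theta b_*)\le L\Delta$.

If $M<S$, the maximality of $M$ gives $\omega M>\sqrt{\theta\lambda}/32$, and so $b_*\ge128\lambda/\theta^2$. Sum the inequality $V(x^{r(s)})\le2\lambda\nr{\nabla f(x^s)}^2+2H^2P_s^2$ over $s$. By (\ref{eq:path}) this gives $Y\le2\lambda(A+Q)$, and so $12Y/(\theta b_*)\le\frac3{16}\theta(A+Q)$.

In both cases,
\[
\frac6\theta X\le L\Delta+\frac{3\theta}{16}A+\frac14Q+\frac{72S\nu^2}{\theta z}.
\]
Insert this in (\ref{eq:AQ}). The terms in $Q$ on the right sum to $\frac7{16}Q$, and $S\nu^2/(\theta z)\le L\Delta$. It follows that $\theta A/4\le77L\Delta$.

\subsubsection{Number of steps}
By (\ref{eq:sums}), the condition of Lemma \ref{lem:time} holds whenever
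\[
S\le S_0:=c\min\Big\{T_g,\ \frac n{1+\theta^{-5/2}\sqrt\lambda H/L},\ \sqrt{\frac{\theta L\Delta n}{\nu^2}}\Big\}
\]
for a small enough absolute constant $c$. If $S_0\ge1$, let $S$ be the largest power of two not exceeding $S_0$. Then $\E\nr{\nabla f(\hat x)}^2\le(A+2L\Delta)/S\le CL\Delta/(\theta S_0)$. If $S_0<1$, take $S=0$, and the same final bound holds for $x^0$. This implies (\ref{eq:multi}) and proves Theorem \ref{thm:multi}.

\section{Network analysis}\label{app:net}
We take $x^0=0$ and construct random problems. A lower bound on the error averaged over the problem also holds for one fixed problem. The first lemma supplies the clients whose uploads can arrive.

\begin{lemma}\label{lem:chain}
There are absolute constants $c_1,C_1>0$ with the following property. Let $L',\Delta'>0$, and let $N,J$ be positive integers such that
\[
\text{(I) } J\ge2+8\min\{T_g,n/N\},\qquad\text{or}\qquad\text{(II) } N=1,\ J\ge4,\ J^2\nu^2\ge C_1L'\Delta'n .
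\]
Then there are random losses $F_1,\dots,F_N$ of $w_0$, with calls that satisfy Assumption \ref{as:noise}, whose average $F$ has these properties.
\begin{enumerate}
\item[(i)] $\min F=0$, $F(0)\le\Delta'$, $\nabla F$ is $L'$-Lipschitz, and $\nr{\nabla F}^2\ge c_1L'F/J$.
\item[(ii)] With uniform weights, the variance of $\nabla F_j$ is $(N-1)\nr{\nabla F}^2$, and Assumption \ref{as:sim} holds for every positive $H\ge\sqrt{N-1}\,L'$.
\item[(iii)] Suppose that the success probabilities are fixed, that each draw delivers an upload of client $j\le N$ with probability $\gamma/N$, and that no other client delivers. Then every protocol has $\Pr(F(\hat x)\ge\Delta'/2)\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{The chain.} Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Let
\[
\Phi(t)=\int_{-\infty}^t\min\{1,\max\{0,3-|s|\}\}\,ds .
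\]
Then $0\le\Phi\le5$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[-2,2]$. The function $t^2/2-\Phi(t)$ attains its minimum $-3$ at $t=1$. For unit vectors $u_1,\dots,u_J\in\mathbb R^d$ and $y\in(\mathbb R^d)^J$, put $\chi_0=1$, $\chi_i=\chi(\nr{y_i-u_i})$ and
\[
\psi_i(y)=\chi_{i-1}\Phi(\ip{u_i}{y_i}),\qquad\Lambda_u(y)=\sum_{i=1}^J\Big(\frac12\nr{y_i}^2+3-\psi_i(y)\Big).
\]
Say that gate $i\ge1$ is \emph{open} if $\nr{y_i-u_i}<1/2$. Gate $0$ is always open. At a closed gate, $\chi_i$ and its gradient vanish. Each summand of $\Lambda_u$ is nonnegative, and the $i$th is at least $3$ if gate $i-1$ is closed. Also $\Lambda_u(u)=0$ and $\Lambda_u(0)\le3J$.

Each $\psi_i$ depends on at most two adjacent blocks, and its gradient is bounded and Lipschitz with absolute constants. Treating odd and even $i$ separately shows that $\nabla\Lambda_u$ is $\ell$-Lipschitz for an absolute constant $\ell$, and that
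\begin{equation}\label{eq:far}
\nr{y-u}\le\nr{\nabla\Lambda_u(y)}+C\sqrt J .
\end{equation}

If $\nr{y_i-u_i}\le1/4$ for all $i$, then $\nabla\Lambda_u(y)=y-u$. Otherwise let $i$ be the first index where this fails, and put $t=\ip{u_i}{y_i}$. Since $\chi_{i-1}=1$, $\chi'\le0$ and $\Phi\ge0$, we have
\[
\nabla_{y_i}\Lambda_u(y)=y_i-\Phi'(t)u_i+\tau(y_i-u_i)
\]
for some $\tau\ge0$, with $\tau=0$ if gate $i$ is closed. If $|t|\le2$, this vector equals $(1+\tau)(y_i-u_i)$. If $|t|>2$, gate $i$ is closed and the norm is at least $|t|-1$. In either case $\nr{\nabla\Lambda_u(y)}\ge1/4$. With (\ref{eq:far}), we conclude that $\nr{y-u}\le C\sqrt J\nr{\nabla\Lambda_u(y)}$ for all $y$. Hence
\begin{equation}\label{eq:chainpl}
\Lambda_u(y)\le\tfrac\ell2\nr{y-u}^2\le CJ\nr{\nabla\Lambda_u(y)}^2 .
\end{equation}

\emph{The losses.} Let $d=4NJ(E_lT_g+1)$. Draw the vectors $u^j_i$, for $j\le N$ and $i\le J$, independently and uniformly from the standard basis of $\mathbb R^d$. Write $w_0=r(y^1,\dots,y^N)$ with $r^2=\ell\Delta'/(3NJL')$, and set
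\[
F_j(w_0)=\frac{\Delta'}{3J}\Lambda_{u^j}(y^j).
\]
Property (i) follows from (\ref{eq:chainpl}) by scaling. Property (ii) holds because the $F_j$ depend on disjoint groups of coordinates.

\emph{The calls.} At a query to client $j$, let $i$ be the largest open gate of its chain. The reply is the exact gradient, except that $\nabla\psi_{i+1}$, if $i<J$, is multiplied by $\zeta/\varrho$. Here $\zeta$ is a fresh Bernoulli coin with mean $\varrho$. The reply is unbiased. In case (I) take $\varrho=1$, so that there is no noise. In case (II) the variance is at most $C'L'\Delta'(1-\varrho)/(\varrho J)$ for an absolute constant $C'$. It is at most $\bar\sigma^2$ for $\varrho=\min\{1,C'L'\Delta'/(\bar\sigma^2J)\}$. Put $C_1=16C'$.

\emph{Progress.} Draw in advance the clients, the arrivals, the seed of the protocol, and $E_l$ coins for each drawn client. These are independent of the vectors $u^j_i$. Let $k_j(t)$ count the epochs before $t$ in which some delivered upload of client $j$ has a coin equal to $1$. Then $\E k_j(T_g+1)\le\bar k$, where $\bar k=\min\{T_g,n/N\}$ in case (I) and $\bar k=\varrho E_ln\le J/16$ in case (II). In both cases $J\ge8\bar k+2$.

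Condition on the variables drawn in advance. Consider a simulated run that, in epoch $t$, treats all gates $i>k_j(t)$ of client $j$ as closed. In this run $\psi_{k_j(t)+1}$ enters a reply only when it is multiplied by the coin. The delivered replies of epoch $t$ therefore use only vectors $u^j_i$ with $i\le k_j(t+1)$. By induction, the central weights announced in epoch $t$ depend only on vectors $u^j_i$ with $i\le k_j(t)$. The same holds for the output, with $t=T_g+1$.

A point lies within distance $1/2$ of at most one basis vector. So each of these at most $E_lT_g+1$ central weights opens a given gate $i>k_j(t)$ with probability at most $1/d$. By a union bound, none of them opens such a gate with probability at least $3/4$. On this event the real and simulated runs coincide, and
\[
F(\hat x)\ge\frac{\Delta'}{NJ}\sum_j\big(J-k_j(T_g+1)-1\big).
\]
By Markov's inequality, $\sum_jk_j(T_g+1)\le4N\bar k$ with probability at least $3/4$. When both events occur, $F(\hat x)\ge\Delta'(J-4\bar k-1)/J\ge\Delta'/2$.
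\end{IEEEproof}

Taking the smallest permitted $J$, we can achieve each of
\begin{equation}\label{eq:choices}
\frac1J\ge\frac c{T_g}\ \ (N=1),\qquad\frac1J\ge c\min\Big\{1,\frac Nn\Big\}\ \ (\text{any }N),\qquad\frac1J\ge c\min\Big\{1,\frac\nu{\sqrt{L'\Delta'n}}\Big\}\ \ (N=1).
\end{equation}
We place these clients in one of two networks.

\emph{Equal links.} Give each $F_j$ the weight $1/N$ and the success probability $\gamma$, so that $f=F$. The problem is admissible if $N\le\lambda$, $L'\le L$ and $\Delta'\le\Delta$. By (i) and (iii),
\begin{equation}\label{eq:equal}
\E\nr{\nabla f(\hat x)}^2\ge\frac{c_1L'\Delta'}{4J}.
\end{equation}

\emph{One silent client.} Let $\beta<1$ and let $f$ be a prescribed objective. Give each $F_j$ the weight $\beta/N$ and the success probability $\gamma/\beta$. Add one client with weight $1-\beta$, success probability $0$ and loss $(f-\beta F)/(1-\beta)$. The objective is then $f$, and both (\ref{eq:net}) and the hypothesis of (iii) hold. By (\ref{eq:total}) with $v'=0$ and by (ii), the diversity is at most $\lambda$ if and only if
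\begin{equation}\label{eq:silent}
\theta\nr{\nabla f}^2+\big(1+(1-\beta)(N-1)\big)\nr{\nabla F}^2\le2\ip{\nabla F}{\nabla f}\quad\text{everywhere.}
\end{equation}

\subsection{Nonpositive margin: part (a)}
Here $\lambda(1-\beta)\ge1$. Let $f(x)=\frac L2\nr{x\mp a}^2$, with $\nr a^2=2\Delta/L$ and a uniformly random sign. One client has loss $0$, weight $\beta$ and success probability $\gamma/\beta$. The other has loss $f/(1-\beta)$, weight $1-\beta$ and success probability $0$. Calls are exact. The diversity is $1/(1-\beta)\le\lambda$.

The output is independent of the sign, so $\E\nr{\hat x\mp a}^2\ge\nr a^2$. Both claims follow. If $L$ is replaced by $(1-\beta)L$ in this example, both clients are $L$-smooth and still $\E\nr{\nabla f(\hat x)}^2\ge2(1-\beta)L\Delta$.

\subsection{Non-convex case: part (b)}
Take $L'=L/7$ and $\Delta'=\Delta/4$. By (\ref{eq:choices}), there is a choice with $N\in\{1,\lfloor\lambda\rfloor\}$ and
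\begin{equation}\label{eq:J}
\frac1J\ge c\min\Big\{1,\ \frac1{T_g}+\frac\lambda n+\frac\nu{\sqrt{L\Delta n}}\Big\}.
\end{equation}
If $\theta>1/16$, part (b) follows from (\ref{eq:equal}).

Let $0<\theta\le1/16$, so that $\beta<1$. We use the silent client to add an oscillation in a scalar federated weight $w$. Put
\[
\varepsilon=\min\Big\{1,\frac{c_1}{\theta J}\Big\},\qquad\Omega^2=\frac{L'}{\varepsilon\Delta'},\qquad s=\frac{F(w_0)}{\Delta'} .
\]
With $\varphi$ uniform on $[0,2\pi]$ and independent of everything else, define
\[
f(w_0,w)=2F(w_0)+\varepsilon\Delta'(1-e^{-s})\big(1+\cos(\Omega w+\varphi)\big).
\]
Then $f\ge0$ and $f(0)\le4\Delta'=\Delta$. Moreover $\nabla_{w_0}f=\kappa\nabla F$ for a scalar function $\kappa$ with values in $[2,4]$, and
\begin{equation}\label{eq:dw}
(\partial_wf)^2=\varepsilon L'\Delta'(1-e^{-s})^2\sin^2(\Omega w+\varphi).
\end{equation}

\emph{Smoothness.} The gradient of $f$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. We use $\nr{\nabla F}^2\le2L'\Delta's$. The $w_0$-block has norm at most $4L'+4L'se^{-s}\le6L'$. The $w$-block has norm at most $L'$. The mixed block has norm at most $L'\sqrt{2s}\,e^{-s}\le L'$. So $\nabla f$ is Lipschitz with constant $7L'=L$.

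\emph{Diversity.} Since $(1-e^{-s})^2\le s$, property (i) and (\ref{eq:dw}) give $\theta(\partial_wf)^2\le\theta\varepsilon L'F\le\nr{\nabla F}^2$. Hence $\theta\nr{\nabla f}^2\le(16\theta+1)\nr{\nabla F}^2\le2\nr{\nabla F}^2$. Also $(1-\beta)N\le(1-\beta)\lambda<1$. The left side of (\ref{eq:silent}) is therefore at most $4\nr{\nabla F}^2$. The right side is $2\kappa\nr{\nabla F}^2\ge4\nr{\nabla F}^2$. The problem is admissible.

\emph{Error.} Only the silent client depends on $\varphi$, so $\varphi$ is independent of $(F,\hat x)$. Averaging (\ref{eq:dw}) over $\varphi$ and using (iii) gives
\[
\E\nr{\nabla f(\hat x)}^2\ge\tfrac14(1-e^{-1/2})^2\varepsilon L'\Delta' .
\]
With (\ref{eq:J}) and the definition of $\varepsilon$, this proves (b).

\subsection{PL case: part (c)}
We may assume $\nu>0$, since otherwise the bound is zero. Let $L/\mu\ge8/c_1$, and take
\[
N=1,\qquad J=\Big\lfloor\frac{c_1L}{2\mu}\Big\rfloor\ge4,\qquad L'=\theta L,\qquad\Delta'=\min\Big\{\theta\Delta,\frac{J^2\nu^2}{C_1L'n}\Big\}.
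\]
Condition (II) holds. Set $f=F/\theta$. If $\beta=1$, then $f=F$ and we use equal links. Otherwise we use the silent client, and (\ref{eq:silent}) holds because $1/\theta+1\le2/\theta$.

The gradient of $f$ is $L$-Lipschitz, the initial gap is at most $\Delta$, and $\nr{\nabla f}^2\ge c_1Lf/J\ge2\mu f$. By (iii), $\E f(\hat x)-f^*\ge\Delta'/(4\theta)$. Since $J\ge c_1L/(4\mu)$, this proves (c).

\subsection{Similar clients: part (d)}
Use equal links and $\Delta'=\Delta$. For $N=1$ and $L'=L$, Assumption \ref{as:sim} holds for every $H$. As $n\ge1$, the bounds (\ref{eq:choices}) and (\ref{eq:equal}) give errors of at least
\[
\frac{cL\Delta}{T_g},\qquad\frac{cL\Delta}n,\qquad c\min\Big\{L\Delta,\sqrt{\frac{L\Delta\nu^2}n}\Big\}.
\]
For $N=\lfloor\lambda\rfloor$ and $L'=\min\{L,H/\sqrt\lambda\}$, Assumption \ref{as:sim} holds by (ii). As $n\ge\lambda$, the error is at least
\[
\frac{c\lambda L'\Delta}n=\frac{c\min\{\lambda L,\sqrt\lambda H\}\Delta}n .
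\]
The largest of these four bounds gives (d). This completes the proof of Theorem \ref{thm:lower}.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{wan} S. Wan, J. Lu, P. Fan, Y. Shao, C. Peng, and K. B. Letaief, ``How global observation works in federated learning: Integrating vertical training into horizontal federated learning,'' arXiv:2112.01039, 2021.
\bibitem{yin} D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran, and P. Bartlett, ``Gradient diversity: A key ingredient for scalable distributed learning,'' in \emph{Proc. AISTATS}, 2018.
\bibitem{haddadpour} F. Haddadpour and M. Mahdavi, ``On the convergence of local descent methods in federated learning,'' arXiv:1910.14425, 2019.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
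\bibitem{bottou} L. Bottou, F. E. Curtis, and J. Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Review}, vol. 60, 2018.
\bibitem{wang26} Z. Wang, K. Huang, K. H. Johansson, and S. Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239, 2026.
\bibitem{das} A. Das, T. Castiglia, S. Wang, and S. Patterson, ``Cross-silo federated learning for multi-tier networks with vertical and horizontal data partitioning,'' arXiv:2108.08930, 2021.
\bibitem{chen} M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, ``A joint learning and communications framework for federated learning over wireless networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 20, 2021.
\bibitem{wangji} S. Wang and M. Ji, ``A lightweight method for tackling unknown participation statistics in federated averaging,'' in \emph{Proc. ICLR}, 2024.
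\bibitem{su} L. Su, M. Xiang, J. Xu, and P. Yang, ``Federated learning in the presence of adversarial client unavailability,'' arXiv:2305.19971, 2023.
\bibitem{allouah} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, ``Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{snvrg} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{Proc. ICML}, 2023.
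\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol. 56, 2008.
\bibitem{mime} S. P. Karimireddy, M. Jaggi, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, ``Breaking the centralized barrier for cross-device federated learning,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol. 184, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Mathematical Programming}, vol. 199, pp. 165--214, 2023.
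\bibitem{yue} P. Yue, C. Fang, and Z. Lin, ``On the lower bound of minimizing Polyak-{\L}ojasiewicz functions,'' in \emph{Proc. COLT}, 2023.
\bibitem{novoselov} K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, ``The minimax complexity of federated optimization under interpolation: The role of oracle models,'' arXiv:2610.38354, 2026.
\bibitem{kaas} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol. 34, 1980.
\end{thebibliography}

\end{document}
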